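# The worst-case cost of certifying a distance to instability in Ornstein–Uhlenbeck systems with given eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

Ecosystems, neural circuits and markets have asymmetric interactions. Their modes are therefore not orthogonal, and independent samples cannot be counted one mode at a time. How much can this cost? We fix the eigenvalues of an $N$-dimensional Ornstein–Uhlenbeck process and leave its eigenvectors and noise covariance arbitrary. We then ask how long a record must be to certify that the distance to instability $r$ exceeds a margin $s$.

We treat every stable spectrum, all margins $0\le s\le 0.9r$, and sampling intervals up to $3/\max_j|\lambda_j|$. At error probability $\delta\le1/4$, the worst-case record length lies between absolute constant multiples of $\tau_s\log(1/\delta)$ and $\tau_s\log(N/\delta)$, where $\tau_s$ is an explicit function of the eigenvalues. The bounds match when $\delta\le1/N$. For $s=0$, $\tau_s$ is a sum over modes, the peak Wigner time delay. For $s>0$ it is given by a product over modes.

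For the spectra of the Gaussian Orthogonal and Ginibre ensembles at fixed subcritical coupling, and $\delta=1/N$, stability can be certified from order $N\log N$ samples whatever the eigenvectors. Certifying a fixed positive margin takes exponentially many samples for the worst eigenvectors, and we compute the exponent.

## 1 Introduction

Since May [1], the stability of a large system has been discussed through the eigenvalues of its interactions. Costa et al. [2] asked how well the least stable eigenvalue can be inferred from a finite record of the Ornstein–Uhlenbeck (OU) process

$$dX=-AX\,dt+\sqrt{2B}\,d\mathcal W,\qquad X\in\mathbb R^N,\quad B\succ0, \tag{1}$$

where $\mathcal W$ is standard Brownian motion. The distance to instability is $r=\min_j\Re\lambda_j(A)$. They distinguish *diagnosis*, which determines the sign of $r$, from *resolution*, which determines $r$ to within 10%. For symmetric $A$ they obtain approximate thresholds from the correlation times of the independent modes. For asymmetric $A$ that decomposition is lost.

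This raises the question of how much the eigenvalues can still tell us. Among all systems with the same eigenvalues, how hard is the hardest one to diagnose, and how hard is it to certify a given margin? The class contains Jordan blocks and arbitrarily ill-conditioned noise, so even a finite uniform bound needs proof. Under the restrictions of Theorem 1, one formula answers both questions.

Finite-sample theory for linear systems mostly concerns the error in the whole matrix [3–5], which can be exponentially hard to learn [6]. Xu, Guo and Ferrari-Trecate [7] bound the error in the spectral radius by the $N$-th root of the matrix error, times a norm factor. Wormell [8] introduced a sampling pseudospectrum and a test for eigenvalue locations, calibrated for long records at fixed dimension.

The closest formulas come from scalar system identification. Sums of Poisson kernels and related reproducing kernels give asymptotic variances there [9, 10], and Mårtensson and Hjalmarsson [11] showed that the asymptotic variance of a stable pole can grow exponentially with model order. Our lower bound uses the same kernels. The new result is that they govern a minimax problem at finite record length, for all multivariate systems with the given spectrum, with constants independent of the dimension and of all condition numbers.

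## 2 Results

Suppose that (1) is observed at $M$ times spaced by $\Delta t$, and put $T=M\Delta t$. A *certificate* for the margin $s$ is a rule that either declares $r>s$ or abstains. It is *valid at level $\delta$* if it makes the declaration with probability at most $\delta$ whenever $r(A)\le s$. This must hold for every $B\succ0$ and every initial state independent of the noise.

Let $\Lambda=(\lambda_1,\dots,\lambda_N)$ be closed under conjugation, with $r=\min_j\Re\lambda_j>0$. Define $T^*(\Lambda,s,\delta)$ as the least $T$ at which some valid certificate succeeds, with probability at least $1-\delta$, on every stationary system whose drift has spectrum $\Lambda$.

For $0<s<r$ put

$$G_s=\max_{\omega\in\mathbb R}\prod_{j=1}^N\frac{|\lambda_j+s+i\omega|}{|\lambda_j-s+i\omega|},\qquad \tau_s=\frac{G_s^2-1}{2s}. \tag{2}$$

The limit as $s\to0$ is

$$\tau_0=\max_\omega\tau(\omega),\qquad \tau(\omega)=\sum_{j=1}^N\frac{2\Re\lambda_j}{|\lambda_j+i\omega|^2}. \tag{3}$$

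In scattering theory, $\tau(\omega)$ is the Wigner time delay of these resonances [12].

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every such $\Lambda$, every $0\le s\le0.9r$, every $0<\delta\le1/4$ and every $\Delta t\le3/\max_j|\lambda_j|$,*

$$C^{-1}\,\tau_s\log\frac1\delta\;\le\;T^*(\Lambda,s,\delta)\;\le\;C\,\tau_s\log\frac N\delta. \tag{4}$$

*The lower bound holds even with continuous observation and known $B=I$. The upper bound is attained by a certificate that does not know $\Lambda$. On stationary reversible systems ($AB=BA^\top$), the same certificate already succeeds when $T\ge C\tau_0\log(N/\delta)$.*

For $N=1$ and $s=(1-\varepsilon)r$, formula (2) gives $\tau_s=2/(\varepsilon^2r)$, the single-mode law of [2]. For many modes, the costs add in diagnosis and multiply in resolution.

We now evaluate (4) on the ensembles of [2], where $A=I+W$. For the Gaussian Orthogonal Ensemble (GOE), the limiting spectrum is the semicircle law $\varrho_c$ on $[1-\sqrt2c,1+\sqrt2c]$, and $c_{\rm crit}=1/\sqrt2$. For the Ginibre ensemble, $W$ has independent $\mathcal N(0,c^2/N)$ entries, and $c_{\rm crit}=1$.

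**Corollary 2.** *Let $\Lambda$ be the spectrum of such a matrix, with $\Delta t=1$ and $\delta=1/N$. The following hold in probability as $N\to\infty$.*

*(i) If $c_{\rm crit}-c\ge N^{-1/2+\varepsilon}$ for a fixed $\varepsilon>0$, then $T^*(\Lambda,0,\delta)\asymp N\log N$, and*

$$\frac{\tau_0}{N}=\frac{4}{1+\sqrt{1-2c^2}}+o(1)\ \ \text{(GOE)},\qquad \frac{\tau_0}{N}=2+o(1)\ \ \text{(Ginibre)}.$$

*(ii) If $c<c_{\rm crit}$ and $0<s<0.9(1-c/c_{\rm crit})$ are fixed, then*

$$\frac{\log T^*}{N}\to2\int\log\frac{\lambda+s}{\lambda-s}\,\varrho_c(d\lambda)\ \ \text{(GOE)},\qquad \frac{\log T^*}{N}\to2\log\frac{1+s}{1-s}\ \ \text{(Ginibre)}.$$

Throughout the range in (i), the cost of diagnosis does not diverge as criticality approaches. The breakdown threshold proposed in [2] is of order $Nr^{-1/2}$ for the GOE, which is $N^{7/6}$ at $r=N^{-1/3}$. Since that model is reversible, Theorem 1 certifies 90% of its distance from $O(N\log N)$ samples. The proposed threshold is therefore not a limit on all methods.

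Part (ii) shows what can be lost without reversibility. Two systems with identical eigenvalues can need $O(N\log N)$ and $e^{\Theta(N)}$ samples for the same margin.

## 3 Discussion

The eigenvalues remain informative when the modes are not orthogonal. They bound the cost of diagnosis by a sum of correlation times, evaluated at the worst frequency. They also locate the margin, $s\approx1/\tau_0$, beyond which non-normality can become exponentially expensive, since $\tau_s\ge(e^{2s\tau_0}-1)/(2s)$.

The exponential cost is a worst case. It is attained when nearly all the noise enters through one direction or, after a change of coordinates, when $B=I$ and the drift is strongly non-normal. We do not claim it for the eigenvectors of a typical Ginibre matrix.

At fixed $\delta$, a factor $\log N$ separates the two sides of (4). Some growing factor is necessary for some spectra (Supplementary Section S3), but we do not determine it. The theorem also relies on Gaussian noise and on observing the full state.

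## 4 Methods

**Conventions.** We measure time in units of $\Delta t$, so $|\lambda_j|\le3$. The samples satisfy $x_{k+1}=Qx_k+\varepsilon_k$ with $Q=e^{-A}$. Write $\lambda_j=a_j+i\nu_j$, $\ell=\log(1/\delta)$ and $L=\log(N/\delta)$. The letter $C$ denotes absolute constants, and $\|\cdot\|$ is the operator norm. Let

$$\Theta(z)=\prod_j\frac{z-\bar\lambda_j}{z+\lambda_j},\qquad |\Theta(-s+i\omega)|^2=\prod_j\Big(1+\frac{4sa_j}{(a_j-s)^2+(\omega+\nu_j)^2}\Big).$$

Then $G_s=\max_\omega|\Theta(-s+i\omega)|$. For $0<s\le0.9r$,

$$s\tau_0\le\log G_s\le100\,s\tau_0,\qquad G_s\le19^N,\qquad 2/r\le\tau_0\le\tau_s. \tag{5}$$

For the first inequality, note that $|\Theta|=1$ on the imaginary axis. The three-lines theorem gives $\log|\Theta(-t+i\omega)|\le(t/s)\log G_s$, and we divide by $t$ and let $t\to0$. The others follow from the product, from $a_j-s\ge a_j/10$, and from the definitions.

**A system with one noise channel.** Take the real companion matrix with spectrum $\Lambda$ and a cyclic vector. Its controllability Gramian is positive definite. In coordinates where the Gramian is the identity, we obtain a real matrix $A$ and a real vector $\sigma$ with

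$$A+A^\top=\sigma\sigma^\top .$$

Put $H(z)=(z+A)^{-1}\sigma$. The determinant lemma gives $1-\sigma^\top H(z)=\det(z-A^\top)/\det(z+A)=\Theta(z)$. Writing $z+w=(z+A)+(w+A^\top)-\sigma\sigma^\top$, we get

$$(z+w)\,H(w)^\top H(z)=1-\Theta(w)\Theta(z). \tag{6}$$

At $z=-s+i\omega$, it follows that $|H(z)|^2=(|\Theta(z)|^2-1)/(2s)$. For $s=0$ this becomes $\tau(\omega)$.

Suppose that $h=H(z)$ has $h^\top h$ real and nonnegative. Then $\Re h\perp\Im h$ and $|\Re h|^2\ge|h|^2/2$. The real vector $k=\Re h/|\Re h|^2$ therefore satisfies $k^\top h=1$ and $|k|^2\le2/|h|^2$. The real matrix $A'=A-\sigma k^\top$ has eigenvalue $-z$, with eigenvector $h$.

We claim that such a point $z$ exists with $\Re z\in\{0,-s\}$ and $|H(z)|^2\ge\tau_s/C$. On the line $\Re z=-s$ write $\Theta=|\Theta|e^{-i\phi}$. With $y_j=\omega+\nu_j$ and $d_j=((a_j+s)^2+y_j^2)((a_j-s)^2+y_j^2)$, differentiation in $\omega$ gives

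$$\phi'=\sum_j\frac{2a_j(a_j^2-s^2+y_j^2)}{d_j},\qquad(\log|\Theta|)'=-\sum_j\frac{4a_jsy_j}{d_j}. \tag{7}$$

*Case $s=0$.* Here $\phi'=\tau$ and $|\tau'|\le\tau/r\le\tau\tau_0/2$. As a function of $\phi$, the delay $\tau$ is thus Lipschitz with constant $\tau_0/2$. Since $\tau$ vanishes at infinity, the phase changes by at least $2$ on each side of the maximum. Within phase distance $\pi/2$ of the maximum there is a point with $\Theta^2=1$, and there $\tau\ge(1-\pi/4)\tau_0$. At that point either $\omega=0$ and $h$ is real, or (6) gives $h^\top h=0$.

*Case $s>0$, $G_s\le e^{15}$.* By (5), $\tau_s\le C\tau_0$, so the previous point serves.

*Case $G_s>e^{15}$.* Comparing (7) term by term gives $|(\log|\Theta|)'|\le s(r^2-s^2)^{-1/2}\phi'\le2.1\,\phi'$. Start at a maximum of $|\Theta|$ and move towards $\omega=0$. Stop on reaching $0$ or when $\phi$ has changed by $2\pi$. Along this path $|\Theta|\ge e^{-14}G_s>e$, so $|H|^2\ge\tau_s/C$. If we reach $0$, then $h$ is real. Otherwise use

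$$h^\top h=\Theta^2\cdot\frac{1-\Theta^{-2}}{-2z}.$$

The numerator and denominator of the fraction have positive real parts, while the argument of $\Theta^2$ changes by $4\pi$. The argument of $h^\top h$ therefore changes by more than $2\pi$, so $h^\top h>0$ somewhere on the path. This proves the claim.

**The lower bound.** We use a change of measure, as in [4]. Give both $A$ and $A'$ the diffusion $2B=\sigma\sigma^\top+tI$, with $t>0$ so small that the stationary covariance $\Sigma$ of $A$ is at most $2I$. Start both from $\mathcal N(0,\Sigma)$. By Girsanov's theorem, the path laws on $[0,T]$ satisfy

$$\mathrm{KL}(P_A\|P_{A'})=\frac T2\,\sigma^\top(2B)^{-1}\sigma\;k^\top\Sigma k\le T|k|^2\le CT/\tau_s .$$

Since $r(A')\le s$, a valid certificate that succeeds on $A$ forces this divergence to be at least $(1-2\delta)\log\frac{1-\delta}{\delta}\ge\ell/C$. This is the lower bound in (4). A common change of coordinates makes $B=I$.

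**The certificate.** We use absolute constants $K_0,K,g_0,C_*$, chosen large in this order. The constants $C$ below do not depend on them. Let $n=\lfloor M/5\rfloor$. Replace $s$ by $\max(s,Kg_0^2L/n)$, which only strengthens the declaration, and abstain if the new value exceeds $3$. Set

$$\rho=e^{-s},\quad p_j=(1-\rho^2)\rho^{2j-2},\quad g=\sqrt{\frac{sn}{KL}}\ge g_0,\quad\gamma=\log g,\quad\mu=\frac{\gamma^2}{g}.$$

Let $S=n^{-1}\sum_{k<n}x_kx_k^\top$ and $w_k=S^{-1/2}x_k$. For the blocks $I_1=[n,2n)$ and $I_2=[3n,4n)$, and for complex $|\zeta|\le e^s$, define

$$\hat C^{(m)}_j=\frac1n\sum_{k\in I_m}w_{k+j}w_k^\top,\qquad \hat D_m(\zeta)=\sum_{j=1}^np_j\big(\hat C_0^{(m)}-\zeta^j\hat C^{(m)}_j\big).$$

Abstain if $S$ is singular or if some $\|\hat C_0^{(m)}\|>2$. Estimate the delay from the periodogram $J(\theta)=n^{-1}|\sum_{k\in I_1}w_ke^{-ik\theta}|^2$ by

$$\hat\tau=\min_{t\ge0}\Big\{t+\frac1s\int_{-\pi}^{\pi}(J-t)_+\frac{d\theta}{2\pi}\Big\}.$$

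Let $V(\zeta)$ project onto the right singular vectors of $\hat D_1(\zeta)$ with singular value at most $\mu$. A pair $(\zeta,u)$, with $u\in\mathbb C^N$ a unit vector, *survives* if

$$|u^*\hat D_1(\zeta)|\le\eta_1:=K_0\sqrt{\frac{\hat\tau+\ell/s}{n}},\qquad |u^*\hat D_2(\zeta)V(\zeta)|\le\eta_2:=K_0\sqrt{\frac{\operatorname{rank}V(\zeta)+\ell}{sn}}. \tag{8}$$

Declare $r>s$ if no pair survives. The first inequality screens all directions. The second re-examines the doubtful ones on later data, at a finer threshold.

**Validity.** Suppose that $l^*A=\lambda l^*$ with $l\ne0$ and $\Re\lambda\le s$. Put $\zeta=e^\lambda$ and $y_k=l^*x_k$. Then $y_{k+1}=\zeta^{-1}y_k+\xi_k$, where $\xi_k$ is Gaussian and independent of the past. Normalise $l$ so that $\mathbb E|\xi_k|^2=1$, and put $u=S^{1/2}l$. We show that, outside an event of probability $\delta$, either the rule has abstained or $(\zeta,u/|u|)$ survives.

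First we bound $|u|$ from below, by a block small-ball argument as in [3]. Split $I_1$ into blocks of length $b=\lceil1/s\rceil$. In a block starting at $k_0$, consider $\sum_{k<b}(\zeta/|\zeta|)^ky_{k_0+k}$. The coefficient of $\xi_{k_0-1+i}$ has modulus $\sum_{k=i}^{b-1}|\zeta|^{i-k}\ge e^{-4}(b-i)$. Given the past, this sum is therefore Gaussian with variance at least $b^3/C$.

By Gaussian anticoncentration and Cauchy–Schwarz, the block has $\sum|y_k|^2\ge b^2/C$ with conditional probability at least $3/4$. There are at least $K\ell/8$ blocks. By Azuma's inequality, at least half of them satisfy this bound, except with probability $\delta/2$. Hence

$$2|u|^2\ge u^*\hat C_0^{(1)}u=\frac1n\sum_{k\in I_1}|y_k|^2\ge\frac1{Cs}. \tag{9}$$

Next, $y_k-\zeta^jy_{k+j}=-\sum_{i<j}\zeta^{i+1}\xi_{k+i}$. With $V_1=I$ and $V_2=V(\zeta)$, this gives

$$u^*\hat D_m(\zeta)V_m=-\frac1n\sum_i\xi_ih_i,\qquad h_i=\sum_{k\in I_m,\,k\le i}\alpha_{i-k}\,w_k^\top V_m,$$

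where $\alpha_i=\zeta^{i+1}\sum_{j=i+1}^np_j$ satisfies $|\alpha_i|\le\rho^{i-1}$. Each $h_i$ is determined by $x_0,\dots,x_i$.

Let $\mathcal G=\sum_i h_i\otimes h_i$, with the $h_i$ viewed in $\mathbb R^{2N}$. Both $\sum|\alpha_i|$ and $\sum|\alpha_i|^2$ are at most $C/s$. Parseval's identity and $\|\hat C_0^{(m)}\|\le2$ then give

$$\|\mathcal G\|\le\frac{Cn}{s^2},\qquad \operatorname{Tr}\mathcal G\le\frac{Cn\hat\tau}{s}\ \ (m=1),\qquad \operatorname{Tr}\mathcal G\le\frac{Cn\operatorname{rank}V(\zeta)}{s^2}\ \ (m=2).$$

We use the self-normalised bound of [13, Theorem 1]. For predictable real vectors $h_i$, conditionally 1-sub-Gaussian real $\xi_i$ and fixed $\kappa>0$, the sum $Z=\sum\xi_ih_i$ satisfies

$$Z^\top(\kappa+\mathcal G)^{-1}Z\le\log\det(I+\mathcal G/\kappa)+2\log(1/\delta')$$

with probability at least $1-\delta'$. Apply this to $\Re\xi_i$ and $\Im\xi_i$, for both $m$, with $\kappa=n/s^2$ and $\delta'=\delta/8$. We obtain $|\sum\xi_ih_i|^2\le C(\operatorname{Tr}\mathcal G+n\ell/s^2)$. With (9), this gives (8) for large $K_0$. The certificate is valid.

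**The population matrix.** Now let the system be stationary with spectrum $\Lambda$. The certificate is invariant under linear changes of coordinates, so we take the stationary covariance to be $I$. Then $A+A^\top\succ0$ and $\|e^{-tA}\|\le1$. The population counterpart of $\hat D_m$ is

$$D(\zeta)=I-\sum_{j\ge1}p_j\zeta^jQ^j=(I-\zeta Q)(I-\rho^2\zeta Q)^{-1}.$$

Its inverse is $R(\zeta)=I+(1-\rho^2)\zeta Q(I-\zeta Q)^{-1}$.

**Lemma 3.** *Let $0<s\le0.9r$ and $g\ge\max(G_s,2)$. On the disc $|\zeta|\le e^s$:*

*(a) $\|R\|\le CG_s$ and $\|\partial_\zeta R\|\le CNG_s/s$.*

*(b) At most $C$ singular values of $D(\zeta)$ are at most $g^{-1/2}$.*

*(c) There is an absolute $c_0>0$ such that, for $0<\beta\le c_0$, the set where $D$ has a singular value at most $c_0$ has a $\beta s$-net of at most $CN/\beta^2$ points.*

*Proof.* (a) Put $s'=s(1+1/(20N))$. Each factor of (2) changes by a factor at most $1+C/N$, so $G_{s'}\le CG_s$. Since $A+A^\top\succ0$, all singular values of $(A+s'+i\omega)(A-s'+i\omega)^{-1}$ are at least $1$. Its norm is therefore at most the modulus of its determinant, which is at most $G_{s'}$.

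We transfer this bound to $Q$ by the Parseval argument of [14]. Let $\zeta=e^w$ with $\Re w=s'$, and let $f=(I-\zeta Q)u$. On $[0,1]$, the function $v(t)=e^{-(A-w)t}u$ has Fourier coefficients $(A-w+2\pi im)^{-1}f$. The function

$$\tilde v(t)=e^{-(A-w+2s')t}\big(I-e^{-(A-w+2s')}\big)^{-1}f$$

has coefficients $(A-w+2s'+2\pi im)^{-1}f$, and $|\tilde v|\le C|f|/s$. Hence $\|v\|_{L^2}\le G_{s'}\|\tilde v\|_{L^2}\le CG_s|f|/s$. Also $u=f+v(1)$, and $|v(1)|\le e^{s'}|v(t)|$ for every $t$. Thus $\|R\|\le CG_s$ on $|\zeta|=e^{s'}$. As $s'<r$, the maximum principle and Cauchy's estimate give (a).

(b) Put $q_j=e^{-\lambda_j}$. At $\zeta=e^{i\theta}/\rho$, the matrix $\rho D$ is a disc automorphism applied to $Q$, so it is a contraction. The product of the $d$ largest singular values of $R/\rho$ is then at most $|\det(R/\rho)|$, and

$$|\det(R/\rho)|^2=\prod_j\Big(1+\frac{(1-\rho^2)(1-|q_j|^2)}{|\rho-e^{i\theta}q_j|^2}\Big)\le e^{Cs\tau_0}\le g^C.$$

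Here we took $|\theta|\le\pi$ and used (5), $a_j-s\ge a_j/10$, and

$$|1-e^{-w}|\ge|w|/C\qquad\text{for }|w|\le3+\pi<2\pi. \tag{10}$$

The maximum principle for the exterior power $\wedge^d(R/\rho)$ extends the bound to the disc. If $d$ singular values of $R$ are at least $g^{1/2}$, then $g^{d/2}\le g^C$.

(c) The series for $D$ gives $\|D\|\le C$ and $\|\partial_\zeta D\|\le C/s$. For small $c_0$, we thus have $\|(I-D)^2\|\ge1/4$ within distance $c_0s$ of the set in question. On the other hand, orthogonality of the monomials gives

$$\int_{|\zeta|\le e^s}\|(I-D)^2\|_F^2\,d^2\zeta\le CNs^4\sum_jj\rho^{2j}\le CNs^2 .$$

Comparing areas bounds the size of any $\beta s$-separated subset. ∎

We also need a concentration estimate, proved in Section S1. Write $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$.

**Lemma 4.** *For scalars $\alpha_k$, $\mathbb E|\sum\alpha_kx_k|^2\le C\tau_0\sum|\alpha_k|^2$. For $j\ge0$, $p\ge2\log(4N)$ and $n\ge C\tau_0p$,*

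$$\Big\|\frac1n\sum_{k<n}x_{k+j}x_k^\top-Q^j\Big\|_p\le C\sqrt{\tau_0p/n}.$$

**Success of the first stage.** Assume $n\ge C_*\tau_sL$ for the original margin. If $s$ was not raised, then $G_s^2=1+2s\tau_s\le1+2Kg^2/C_*\le g^2$. If it was raised, the new margin satisfies $s\tau_0\le Kg_0^2/C_*\le1/100$, and (5) gives $s\le r/200$ and $G_s\le e$. In both cases,

$$s\le0.9r,\qquad G_s\le g,\qquad s\tau_0\le\gamma .$$

Let $D_m$ and $J_0$ denote $\hat D_m$ and $J$ computed from $x_k$ in place of $w_k$. Since $J_0$ is a squared Gaussian norm, $\mathbb EJ_0^p\le(2p\,\mathbb EJ_0)^p$. Moreover, $\mathbb EJ_0\le C\tau_0$ and its average over $\theta$ is $N$. Therefore

$$\mathbb E\int(J_0-t)_+\frac{d\theta}{2\pi}\le2pN\,(Cp\tau_0/t)^{p-1}.$$

Take $p$ a large multiple of $L$ and $t$ a large multiple of $p\tau_0$. Then $\int(J_0-t)_+\,d\theta/2\pi\le1$ except with probability $\delta/4$.

Next apply Lemma 4 and Minkowski's inequality with the weights $p_j\rho^{-j}(1+sj)$, whose sum is at most $C$. Truncating the series at $j=n$ contributes at most $C/(sn)$. By Markov's inequality, the following all hold with probability at least $1-\delta/2$. The rule does not abstain at the preliminary checks, $I/2\preceq S\preceq2I$, and

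$$\eta_1+\sup_{m,\zeta}\|D_m-D\|+s\sup_\zeta\|\partial_\zeta(D_2-D)\|\le CK_0\sqrt{\frac{(\tau_0+1/s)L}{n}}\le\epsilon:=\frac{\sqrt\gamma}{g}. \tag{11}$$

The first inequality in (11) needs only $n\ge C_*\tau_0L$. For a reversible system, $Q$ is symmetric in these coordinates, so $\|R\|\le C$. That inequality then excludes all survivors, which proves the last assertion of Theorem 1.

**Success of the second stage.** In general, suppose that a pair survives at $\zeta$. Let $P$ project onto $S^{-1/2}\operatorname{ran}V(\zeta)$. Undoing the whitening gives a unit vector $u$ with

$$|u^*D|\le3\epsilon,\qquad|u^*D_2P|\le2\eta_2 .$$

The definition of $V$ gives

$$\|DP\|\le3\mu,\qquad |(I-P)y|\le2|D_1y|/\mu\quad\text{for all }y .$$

By Lemma 3(b), $\operatorname{rank}P\le C$, so $\eta_2\le CK_0/(\sqrt K g)$. Also $1\le3\epsilon\|R\|\le C\epsilon\,19^N$, so we may assume $\gamma\le CN$.

We first show that the signal lies in the range of $P$. We have $\|(I-P)R\|\le2(1+\epsilon\|R\|)/\mu\le C\sqrt\gamma/\mu$. Hence

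$$1=|u^*DR|\le Cg\,|u^*DP|+3\epsilon\|(I-P)R\|\le Cg\,|u^*DP|+C/\gamma .$$

For large $g_0$, this gives

$$|u^*DP|\ge\frac1{Cg}. \tag{12}$$

It remains to show that the error $E=D_2-D$ is smaller in these directions. Take the net of Lemma 3(c) with $\beta=1/(N\gamma^4)$. It has at most $CN^{11}$ points. At a net point $\zeta_0$, let $\mathcal U_0$ and $\mathcal V_0$ be the left and right singular subspaces of $D(\zeta_0)$ for singular values at most $g^{-1/2}$. They are deterministic and have dimension at most $C$.

Fix unit vectors $u_0\in\mathcal U_0$ and $v_0\in\mathcal V_0$. Then $n\,u_0^*D_2(\zeta_0)v_0=\sum_{k\in I_2}e_k\,x_k^\top v_0$, where

$$e_k=u_0^*\big(\mathbb ED_2(\zeta_0)\big)x_k-\sum_{j=1}^np_j\zeta_0^j\,u_0^*(x_{k+j}-Q^jx_k).$$

The sequence $u_0^*(x_{k+j}-Q^jx_k)$ has variance at most $1$ and is uncorrelated at lags $j$ and beyond. If $\sum|\alpha_k|^2=1$, Lemma 4 therefore gives

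$$\Big\|\sum_k\alpha_ke_k\Big\|_2\le C\sqrt{\tau_0/g}+\sum_jp_j\rho^{-j}\sqrt{2j}\le C/\sqrt s .$$

Apply Gaussian decoupling, inequality (14) below, and condition on the independent copy of $(x_k^\top v_0)_k$. Its Euclidean norm is at most $C\sqrt n$ in $L^p$, by Lemma 4. For $p$ of order $L$, this yields $\|u_0^*E(\zeta_0)v_0\|_p\le C\sqrt{p/(sn)}$. A union bound over orthonormal bases and net points shows that, with probability at least $1-\delta/2$,

$$|u_0^*E(\zeta_0)v_0|\le\frac{C}{\sqrt K\,g} \tag{13}$$

for all such $\zeta_0,u_0,v_0$.

Finally, choose $\zeta_0$ within $\beta s$ of $\zeta$. Any unit vector $v\in\operatorname{ran}P$ equals $R(\zeta)f$ with $|f|\le3\mu$. By Lemma 3(a), $|v-R(\zeta_0)f|\le CNg\beta\mu=C/\gamma^2$. The vector $R(\zeta_0)f$ is within $3\mu\sqrt g$ of $\mathcal V_0$. So $v$ is within $1/\gamma$ of $\mathcal V_0$, and in the same way $u$ is within $1/\gamma$ of $\mathcal U_0$. From (11) and (13),

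$$|u^*DP|\le2\eta_2+\frac{C}{\sqrt K\,g}+\frac{3\epsilon}{\gamma}\le\frac1g\Big(\frac{CK_0}{\sqrt K}+\frac3{\sqrt\gamma}\Big).$$

For large $K$ and $g_0$ this contradicts (12). Thus no pair survives, with probability at least $1-\delta$. Since $\tau_s\ge2/3$, rounding $M/5$ affects only the constant. Theorem 1 is proved. ∎

## References

1. R. M. May, Will a large complex system be stable? *Nature* 238 (1972).
2. M. Costa, K. Hoshisashi, F. Morone, T. Rogers, P. Barucca, Fundamental limits of stability inference in high-dimensional complex systems. arXiv:2606.23644.
3. M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, B. Recht, Learning without mixing. *COLT* (2018).
4. Y. Jedra, A. Proutiere, Sample complexity lower bounds for linear system identification. arXiv:1903.10343.
5. Y. Zhou, S. Tu, CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270.
6. A. Tsiamis, G. J. Pappas, Linear systems can be hard to learn. arXiv:2104.01120.
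7. L. Xu, B. Guo, G. Ferrari-Trecate, Finite-sample-based spectral radius estimation and stabilizability test for networked control systems. arXiv:2103.02553.
8. C. Wormell, Sampling pseudospectrum for data-driven matrices. arXiv:2605.15234.
9. L.-L. Xie, L. Ljung, Asymptotic variance expressions for estimated frequency functions. *IEEE Trans. Automat. Control* 46 (2001).
10. B. Ninness, H. Hjalmarsson, Variance error quantifications that are exact for finite-model order. *IEEE Trans. Automat. Control* 49 (2004).
11. J. Mårtensson, H. Hjalmarsson, Variance-error quantification for identified poles and zeros. *Automatica* 45 (2009).
12. E. P. Wigner, Lower limit for the energy derivative of the scattering phase shift. *Phys. Rev.* 98 (1955).
13. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári, Improved algorithms for linear stochastic bandits. *NeurIPS* (2011).
14. J. Prüss, On the spectrum of $C_0$-semigroups. *Trans. Amer. Math. Soc.* 284 (1984).
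15. J. A. Tropp, User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012).
16. L. Erdős, H.-T. Yau, J. Yin, Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.* 229 (2012).
17. C. Bordenave, D. Chafaï, D. García-Zelada, Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields* 182 (2022).
18. B. Rider, C. D. Sinclair, Extremal laws for the real Ginibre ensemble. *Ann. Appl. Probab.* 24 (2014).

## Supplementary Information

### S1 Proof of Lemma 4

**Spectral density and mixing.** Since $\mathbb Ex_kx_0^\top=Q^k$ for $k\ge0$, the spectral density $F(\theta)=\sum_{k\in\mathbb Z}\mathbb E[x_kx_0^\top]e^{-ik\theta}$ satisfies

$$\|F(\theta)\|\le\operatorname{Tr}F(\theta)=\sum_j\frac{1-|q_j|^2}{|e^{i\theta}-q_j|^2}\le C\tau_0$$

by (10). This proves the first assertion. It also gives $\mathbb E|\sum l_k^\top x_k|^2\le C\tau_0\sum|l_k|^2$ for vectors $l_k$. Take $l_k=Q^kv$ for $k<m$, with $v$ a real unit vector. The left side equals $\sum_{k<m}(2k+1)|Q^kv|^2\ge m^2|Q^mv|^2$. Hence $\|Q^m\|^2\le C\tau_0/m$, and by submultiplicativity $\sum_k\|Q^k\|^2\le C\tau_0$.

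**Decoupling.** For a bilinear map $\mathcal B$, a centred Gaussian vector $Z$ and an independent copy $Z'$, we have the standard bound

$$\|\mathcal B(Z,Z)-\mathbb E\mathcal B(Z,Z)\|_p\le\|\mathcal B(Z,Z)-\mathcal B(Z',Z')\|_p\le2\|\mathcal B(Z,Z')\|_p . \tag{14}$$

The first step is Jensen's inequality. The second follows on rewriting the difference in the independent variables $(Z\pm Z')/\sqrt2$.

So a lagged covariance is controlled by the cross covariance of two independent records. That is an off-diagonal block of the equal-time covariance of the doubled system $Q\oplus Q$. It therefore suffices to treat $j=0$.

**Periodic record.** We have $\|Q^n\|\le1/2$, so $\chi=(I-Q^n)^{-1}(x_n-x_0)$ has covariance at most $16I$. The sequence $\tilde x_k=x_k+Q^k\chi$ obeys the same recursion as $x_k$, and $\tilde x_n=\tilde x_0$. Its unitary Fourier coefficients are $f_m=(e^{i\theta_m}-Q)^{-1}\hat\varepsilon_m$, with $\theta_m=2\pi m/n$. They are Gaussian with covariance $F_m=F(\theta_m)$. They are independent within each of the ranges $0\le m\le n/2$ and $n/2<m<n$. Moreover,

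$$\sum_k\tilde x_k\tilde x_k^\top=\sum_mf_mf_m^*,\qquad\Big\|\frac1n\sum_mF_m-I\Big\|\le4\|Q^n\|\le C\sqrt{\tau_0/n}.$$

Hölder's inequality gives $\mathbb E(f_mf_m^*)^k\preceq(2k)^k(C\tau_0)^{k-1}F_m$. For $|t|\le1/(C\tau_0)$, it follows that

$$\log\mathbb Ee^{tf_mf_m^*}\preceq(t+Ct^2\tau_0)F_m .$$

For independent Hermitian matrices, $\mathbb E\operatorname{Tr}\exp\sum Y_m\le\operatorname{Tr}\exp\sum\log\mathbb Ee^{Y_m}$ [15, Lemma 3.4]. Apply this on each range, with the additional deterministic summand $-t\sum F_m$. For $y\ge1$ we obtain

$$\Big\|\sum_k\tilde x_k\tilde x_k^\top-nI\Big\|\le C\big(\sqrt{n\tau_0y}+\tau_0y\big) \tag{15}$$

except with probability $4Ne^{-y}$.

**Boundary term.** Let $Y$ be the Gaussian matrix with columns $Q^k\chi$, $k<n$. Then $\|\mathbb EYY^\top\|\le16\sum\|Q^k\|^2\le C\tau_0$. Since $Q^kx_0=\mathbb E[x_k\mid x_0]$,

$$\mathbb E|Y\alpha|^2\le16\,\mathbb E\Big|\sum\alpha_kQ^kx_0\Big|^2\le16\,\mathbb E\Big|\sum\alpha_kx_k\Big|^2\le C\tau_0|\alpha|^2 .$$

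By Cayley–Hamilton, the rows of $Y$ lie in a fixed space of dimension at most $N$. A centred Gaussian $d_1\times d_2$ matrix with $\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\le v$ satisfies $\mathbb P(\|Y\|^2>2vy)\le(d_1+d_2)e^{-y}$ [15, Theorem 1.5]. So $\|Y\|^2\le C\tau_0y$ except with probability $2Ne^{-y}$. Expanding $x_k=\tilde x_k-Q^k\chi$ shows that (15) also holds for $x_k$, except with probability $6Ne^{-y}$. Integrating the tail proves the lemma. ∎

### S2 Proof of Corollary 2

In both ensembles $\max_j|\lambda_j|\le2+o(1)$ and $r=1-c/c_{\rm crit}+o(1)$. It suffices to verify stability and evaluate $\tau_s$.

**GOE.** For a real spectrum, the maxima in (2) and (3) are at $\omega=0$. By rigidity [16], with probability tending to one every eigenvalue is within $N^{-0.6}$ of its semicircle quantile. The lower edge exceeds $N^{-1/2}$, so the system is stable and

$$\frac{\tau_0}{N}=\frac2N\sum_j\frac1{\lambda_j}=2\int\frac{\varrho_c(d\lambda)}{\lambda}+o(1)=\frac{4}{1+\sqrt{1-2c^2}}+o(1).$$

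Part (ii) follows in the same way. Rigidity also gives $\sum_j\lambda_j^{-2}\asymp Nr^{-1/2}$. The threshold of [2] is of order $N\sum\lambda_j^{-2}/\sum\lambda_j^{-1}$, which is the order quoted in Section 2.

**Ginibre.** Write $A=I+cZ$. Following [17], consider $f(w)=\det(I+wZ)$. Distinct principal minors are uncorrelated, so each coefficient of $f$ has second moment at most $1$. With probability tending to one, $|f|\le N^2$ on the unit disc.

The spectral radius of $Z$ is $1+O(\sqrt{\log N/N})$ in probability [18]. So the system is stable, and $f$ has no zeros in $|w|\le1-\tfrac12N^{-1/2+\varepsilon}$. The Borel–Carathéodory inequality gives $|f'/f|\le CN^{1-2\varepsilon}\log N$ on $|w|\le c$. It also gives $\log f=O(\log N)$ on each fixed disc of radius less than $1$. With $w=c/(1+i\omega)$,

$$\tau(\omega)=2\Re\,\frac{N-wf'(w)/f(w)}{1+i\omega}=\frac{2N}{1+\omega^2}+o(N)$$

uniformly in $\omega$. This proves (i). For (ii), the identity $\det(A+z)=(1+z)^Nf(c/(1+z))$ gives $\log G_s=N\log\frac{1+s}{1-s}+O(\log N)$. ∎

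### S3 Fixed error probability

Take $B=I$ and $N/2$ uncoupled planar rotations with damping $r$ and eigenvalues $r\pm ijr$, $1\le j\le N/2$. Then $\tau_0\le C/r$. Removing the damping from any one of them gives a system at distance zero from instability.

Under the original stationary law, the $N/2$ likelihood ratios are independent and have mean one. Passing to rotating frames shows that their common law depends only on $rT$. At fixed $rT$, their average tends to $1$ in $L^1$ as $N\to\infty$. Every valid certificate therefore succeeds with probability at most $\delta+o(1)$. Hence $T^*(\Lambda,0,\delta)/\tau_0\to\infty$ at fixed $\delta$, and the dependence on $N$ in (4) cannot be removed entirely.
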